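# Average Performance of Reweighted Thresholding in Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*— We prove that random phases make sparse approximation tractable in every dictionary and on every support, up to a subpolynomial loss in sparsity. Let a signal consist of $S$ out of $K$ normalised atoms, with arbitrary magnitudes of at most one and independent uniform phases, plus a fixed error of norm at most $\varepsilon\le1$. A randomised polynomial time algorithm, based on thresholding with an adaptive *sensing dictionary*, finds with high probability an approximation with error at most $2\varepsilon$ that uses $S(K/\varepsilon)^{o(1)}$ atoms. Nothing is assumed about coherence, conditioning or dynamic range. Independent real coefficients with sufficiently spread distributions are also covered, but random signs $\pm1$ alone are not. We give applications to denoising and, under a bound on the *2-Babel function*, to finding a short list that contains the support.**

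## I. Introduction

Let $\mathbf\Phi=(\varphi_1,\dots,\varphi_K)$ be a dictionary of normalised atoms in dimension $d$. Finding a sparse approximation to a signal $y$ is hard in the worst case [12], even if we know that $y$ is a superposition of $S$ atoms and are allowed to use many more. Under a standard complexity assumption, no polynomial time algorithm always succeeds with $S\cdot2^{(\log K)^{1-\alpha}}$ atoms, for any fixed $\alpha>0$ [9].

Average case analysis asks how much randomness in the signal removes this difficulty. Schnass and Vandergheynst randomised only the signs of the coefficients, leaving the support and the magnitudes arbitrary. Their result uses the 2-Babel function

$$\mu_2(S)=\max_{|\Lambda|\le S}\ \max_{k\notin\Lambda}\Big(\sum_{j\in\Lambda}|\langle\varphi_j,\varphi_k\rangle|^2\Big)^{1/2}.$$

**Theorem 1** ([15], Theorem 2b)**.** *Let $y=\sum_{j\in\Lambda}x_j\varphi_j$ with $|\Lambda|=S$. Assume that the $x_j/|x_j|$ form a Steinhaus sequence, that is, they are independent and uniform on the complex unit circle. Let $R=\max_j|x_j|/\min_j|x_j|$ be the dynamic range. Then thresholding fails to find $\Lambda$ with probability less than*

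$$2K\exp\Big(-\frac{1}{8R^2\mu_2^2(S)}\Big).$$

This needs an incoherent dictionary and balanced magnitudes. Tropp's result for Basis Pursuit [17] allows any magnitudes, but needs incoherence and a well conditioned subdictionary $\mathbf\Phi_\Lambda$. The average case results for the Lasso [3] and for Orthogonal Matching Pursuit (OMP) [13], [14] likewise need incoherence and a random or well conditioned support. For generic coefficients on a fixed support, [18] proves uniqueness results but gives no algorithm.

Without incoherence, greedy methods need a number of atoms that grows with a condition number [1], [12], or else of the order $\|x\|_1^2/\varepsilon^2$ for error $\varepsilon$ [2]. Preconditioning helps for dictionaries with special structure [11]. The closest result in spirit is [4]. It treats arbitrary dictionaries, with bounds polynomial in $S$ and $\log K$, but requires the *support* to be random.

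Here we show that random phases suffice by themselves. Take any dictionary, any support and any magnitudes of at most one. With probability $1-\delta$, error $2\varepsilon$ is reached in polynomial time with at most $H(\ell)S/\delta$ atoms, where $\ell=\log(16K/\varepsilon)$ and

$$H(\ell)=\exp\big(C\,\ell^{2/3}(\log\ell)^{1/3}\big).\tag{1}$$

Throughout, $C$ is an absolute constant that may differ between statements. For polynomially small $\varepsilon$ we have $H=K^{o(1)}$, which is below the factor in the worst case barrier above when $\alpha<1/3$.

Several ingredients are borrowed. Our sensing dictionary is a weighted and regularised form of the rescaled pseudo inverse of [15]. Fixed weights appear in [13], and data dependent weights in sparse Bayesian learning [20]. The way we balance them is related to Forster's transform [8], and their multiplicative update to Clarkson's algorithm [5]. Adding noise and counting descriptions are standard ways to control adaptivity [7]. The final selection is ridge leverage score sampling [6]. The new step is Lemma 3, which shows that an atom with a random coefficient cannot hide from repeated thresholding for long.

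## II. Theoretical Analysis

We work in $\mathbb F^d$ with $\mathbb F=\mathbb R$ or $\mathbb C$, write $\langle a,b\rangle=b^\star a$, and assume $K\ge3$. A standard Gaussian vector has independent $N(0,1)$ real coordinates, so its inner product with a unit vector exceeds $\lambda$ in modulus with probability at most $2e^{-\lambda^2/2}$. By $\operatorname{absconv}$ we mean all linear combinations whose coefficients have $\ell_1$-norm at most one. Running times count operations on real numbers.

**Signal Model:**

$$y=\mathbf\Phi x+e=\sum_{j\in\Lambda}x_j\varphi_j+e,\qquad|\Lambda|\le S.$$

The dictionary, the support $\Lambda$, the error $e$ and scales $0<c_j\le1$ are arbitrary, but are fixed before the coefficients are drawn. The $x_j$ are independent and satisfy

$$|x_j|\le c_j,\qquad\mathbb P(|x_j-a|\le r)\le\beta r/c_j\quad\text{for all }a\in\mathbb F,\ r>0.\tag{2}$$

Necessarily $\beta\ge1$. The Steinhaus model of Theorem 1 has $\beta=1$ and $c_j=|x_j|$, because a disc of radius $r<c_j$ covers at most a fraction $\arcsin(r/c_j)/\pi$ of the circle. Real coefficients with any fixed signs and with magnitudes uniform in $[(1-\rho)c_j,c_j]$ have $\beta=2/\rho$.

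For a failure probability $\delta\in(0,1)$ put

$$\bar S=\beta S/\delta.$$

We assume $\bar S\le K$, since otherwise we could use all atoms. The algorithm knows $\bar S$, but not $\Lambda$ or the $c_j$.

The algorithm also receives a resolution $0<\sigma\le K$ and a number $\ell\ge\log(16K/\min\{\sigma,1\})$. Its parameters are

$$T=\lceil(\ell/\log\ell)^{2/3}\rceil,\qquad m=\lceil(\ell/\log\ell)^{1/3}\rceil,\qquad\lambda=3\sqrt\ell,$$

$$L=(K/\sigma)^{1/T},\qquad B=K^{1/m},\qquad N=(1215\lambda^4)^TL^{2m},\qquad M=2TN\bar S.$$

Since $\log L\le\ell/T$ and $\log B\le\ell/m$, any fixed product of powers of $\ell,T,\lambda,L,B,N$ is bounded by a function of the form (1).

Each atom carries a variance $\gamma_k$ and a weight $w_k$. In round $t$ we put $\sigma_t=KL^{-t}$, so that $\sigma_T=\sigma$, and

$$A=\sigma_t^2I+\sum_k\gamma_k\varphi_k\varphi_k^\star,\qquad s_k=\varphi_k^\star A^{-1}\varphi_k,\qquad\psi_k=\frac{A^{-1}\varphi_k}{\sqrt{s_k}}.$$

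These are updated whenever a variance changes. The $\psi_k$ form the sensing dictionary.

| Reweighted Thresholding | |
|---|---|
| initialise: | $\gamma_k=1$ and $w_k=1/K$ for all $k$, and $\hat y_0=0$ |
| **for** $t=1,\dots,T$ | |
| rescale: | divide all $\gamma_k$ by $L^2$ |
| balance: | while some $k$ has $\gamma_k<1$ and $\gamma_ks_k<w_k$, double $\gamma_k$ for the first such $k$ |
| dither: | $Y_t=y+\xi_t$, where $\xi_t=A^{1/2}g_t$ and $g_t$ is a fresh standard Gaussian vector |
| threshold: | call $k$ a *hit* if $\gamma_k<1$ and $\lvert\langle Y_t-\hat y_{t-1},\psi_k\rangle\rvert>2\lambda$; multiply the weight of every hit by $B$ |
| estimate: | find $\hat y_t$ minimising $(Y_t-z)^\star A^{-1}(Y_t-z)$, up to an additive error $1$, over $z\in\mathcal K_t=M\operatorname{absconv}\{\varphi_k/\sqrt{s_k}\}$ |
| **end** | |
| select: | put each $k$ into $J$ independently with probability $p_k=\min\{1,16\ell\gamma_ks_k\}$ |

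For the estimate we use $O(M^2)$ Frank–Wolfe steps [10], with ties broken deterministically. We will see that there are at most $3\ell K$ doublings in total. The running time is therefore polynomial in $d$ and $e^\ell$.

Let $V$ be the span of the selected atoms. Let $P$ be the orthogonal projection onto $V$, and put $Q=I-P$.

**Theorem 2.** *Under the signal model above, the following hold for every dictionary.*

*a) With probability at least $1-3\delta/4$,*

$$|J|\le H(\ell)\Big(\bar S+\frac{\|e\|^2}{\sigma^2}\Big)\qquad\text{and}\qquad\sum_{j\in\Lambda}|x_j|\,\|Q\varphi_j\|\le H(\ell)\,\bar S\sigma.$$

*b) Let $\varepsilon,\eta\in(0,1]$ be given, with $\|e\|\le\varepsilon$. In time polynomial in $d$, $K$ and $1/\varepsilon$, reweighted thresholding followed by OMP finds, with probability at least $1-\delta$, a superposition $\tilde y$ of at most $H(\log(16K/\varepsilon))\,\bar S/\eta$ atoms such that*

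$$\|y-\tilde y\|\le(1+\eta)\varepsilon.$$

We first collect some properties of the algorithm. Write $A_t,s_{k,t},\psi_{k,t}$ for the values after balancing in round $t$, where $t=0$ refers to the initial values. They depend on the signal only through $Y_1,\dots,Y_{t-1}$. Put $\|v\|_t^2=v^\star A_t^{-1}v$. Since $A_t\succeq A_{t-1}/L^2$ and $A_t\succeq\sigma^2I$,

$$\|v\|_t\le L\|v\|_{t-1},\qquad\|v\|_t\le\|v\|/\sigma.\tag{3}$$

As $A-\gamma_k\varphi_k\varphi_k^\star$ is positive definite, we always have $\gamma_ks_k<1$. So, by the balancing step, a hit satisfies

$$w_k\le\gamma_ks_k<1\tag{4}$$

before its weight is increased. Because $B^m=K$, *no index is a hit more than $m$ times*.

Let $\mathcal G$ be the event that $|\langle\xi_t,\psi_{k,t}\rangle|\le\lambda$ for all $k$ and $t$. The vector $A_t^{1/2}\psi_{k,t}$ has norm one and is independent of $g_t$, so

$$\mathbb P(\mathcal G^c)\le2KTe^{-\lambda^2/2}\le e^{-2\ell}.\tag{5}$$

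The proof of Theorem 2 rests on the following lemma and on a large deviation inequality.

**Lemma 3.** *For every $j\in\Lambda$ and $1\le t\le T$,*

$$\mathbb E\big[c_j\sqrt{s_{j,t}}\;\mathbf 1_{\mathcal G}\big]\le\beta N.$$

**Theorem 4** (matrix Chernoff inequality, [19])**.** *Let $X_i$ be finitely many independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le b$ and $\mathbb E\sum_iX_i=I$. Then*

$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_iX_i\big)\le\frac12\Big)\le ne^{-1/(8b)}.$$

*Proof:* [Lemma 3] In a round in which $j$ is not a hit, the past observations predict $x_j$ to within about $1/\sqrt{s_j}$. There are few hits, so $x_j$ has a short description at this accuracy. By (2), this is unlikely when $1/\sqrt{s_j}$ is much smaller than $c_j$. We make this precise by a change of measure, which accounts for what the observations reveal about $x_j$.

Condition on all coefficients except $x_j$. Then $y=y'+x_j\varphi_j$ with $y'$ fixed. Abbreviate $s_\tau=s_{j,\tau}$ and $\psi_\tau=\psi_{j,\tau}$, and put

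$$a_\tau=-\langle y'-\hat y_{\tau-1},\psi_\tau\rangle/\sqrt{s_\tau}.$$

Both $a_\tau$ and $s_\tau$ are functions of $Y_1,\dots,Y_{\tau-1}$. Since $\langle\varphi_j,\psi_\tau\rangle=\sqrt{s_\tau}$,

$$\langle y-\hat y_{\tau-1},\psi_\tau\rangle=\sqrt{s_\tau}\,(x_j-a_\tau).\tag{6}$$

*Codes.* A disc of radius $\rho\ge1$ in $\mathbb F$ has a $1/\lambda$-net with at most $9\rho^2\lambda^2$ points. Fix such nets $Z$ and $Z'$ for the discs around zero of radii $3\lambda$ and $L$.

A *code* $\alpha$ is a sequence of $t$ instructions. Starting from $u_0=0$, the $\tau$-th instruction specifies a point $z$ and one of the rules

$$\begin{aligned}
&\text{(i)}&u_\tau&=z/\sqrt{s_\tau},&z&\in Z,\\
&\text{(ii)}&u_\tau&=a_\tau+z/\sqrt{s_\tau},&z&\in Z,\\
&\text{(iii)}&u_\tau&=u_{\tau-1}+z/\sqrt{s_\tau},&z&\in Z'.
\end{aligned}$$

Rule (iii) may be used at most $m$ times. There are thus at most $(243\lambda^4)^tL^{2m}$ codes. For a fixed code, $u_\tau$ is a function of $Y_1,\dots,Y_{\tau-1}$.

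We claim that on $\mathcal G$ some code satisfies

$$\sqrt{s_\tau}\,|x_j-u_\tau|\le1/\lambda\qquad\text{for }1\le\tau\le t.\tag{7}$$

We build it inductively, noting that $\sqrt{s_0}\,|x_j-u_0|\le1$. In round $\tau$ there are three cases.

- If $\gamma_j\ge1$, then $s_\tau<1$. Hence $\sqrt{s_\tau}\,|x_j|\le1$, and we use rule (i).
- If $\gamma_j<1$ and $j$ is not a hit, then (6) and $\mathcal G$ give $\sqrt{s_\tau}\,|x_j-a_\tau|\le3\lambda$. We use rule (ii).
- If $j$ is a hit, then (3) gives $\sqrt{s_\tau}\,|x_j-u_{\tau-1}|\le L\sqrt{s_{\tau-1}}\,|x_j-u_{\tau-1}|\le L$. We use rule (iii).

The last case occurs at most $m$ times, which proves the claim.

*Change of measure.* For $u\in\mathbb F$, let $f_\tau(u)$ be the density of $y'+u\varphi_j+A_\tau^{1/2}g$ evaluated at $Y_\tau$, where $g$ is standard Gaussian and $A_\tau$ is computed from $Y_1,\dots,Y_{\tau-1}$. Given $x_j$, the sequence $Y=(Y_1,\dots,Y_t)$ has density $\prod_\tau f_\tau(x_j)$. For each code define

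$$q_\alpha(Y)=\prod_{\tau\le t}f_\tau(u_\tau).$$

This function of $Y$ does not involve $x_j$. Integrating out $Y_t,Y_{t-1},\dots,Y_1$ in turn shows that it is a probability density.

On $\mathcal G$, a code satisfying (7) has

$$\begin{aligned}
\log\frac{f_\tau(x_j)}{f_\tau(u_\tau)}&=\tfrac12\|\xi_\tau+(x_j-u_\tau)\varphi_j\|_\tau^2-\tfrac12\|\xi_\tau\|_\tau^2\\
&\le\lambda\sqrt{s_\tau}\,|x_j-u_\tau|+\tfrac12s_\tau|x_j-u_\tau|^2\le\tfrac32<\log5.
\end{aligned}$$

We have used only the part $\mathcal G_t$ of $\mathcal G$ that concerns the first $t$ rounds, and $\mathcal G_t$ is determined by $x_j$ and $Y$. So for all values of $x_j$ and $Y$,

$$\mathbf 1_{\mathcal G_t}\prod_{\tau\le t}f_\tau(x_j)\le5^t\sum_\alpha q_\alpha(Y)\,\mathbf 1\{|x_j-u_t|\le1/\sqrt{s_t}\}.$$

Multiply by $c_j\sqrt{s_t}$ and integrate first over the law of $x_j$, keeping $Y$ fixed. By (2), each term of the sum contributes at most $\beta q_\alpha(Y)$. Integrating over $Y$ then gives

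$$\mathbb E\big[c_j\sqrt{s_t}\,\mathbf 1_{\mathcal G}\big]\le\beta\,5^t(243\lambda^4)^tL^{2m}\le\beta N.\qquad\square$$

*Proof:* [Theorem 2] a) By Lemma 3 and Markov's inequality, the probability that $\mathcal G$ holds but

$$\sum_{j\in\Lambda}c_j\sqrt{s_{j,t}}\le M\qquad\text{for all }1\le t\le T\tag{8}$$

fails is at most $TS\beta N/M=\delta/2$. From now on assume $\mathcal G$ and (8). In particular $\mathbf\Phi x\in\mathcal K_t$ in every round.

*The residuals are small.* Let $v=\hat y_t-\mathbf\Phi x$, which lies in $2\mathcal K_t$. Then $A_t^{-1}v$ is a combination of the $\psi_{k,t}$ with coefficients of $\ell_1$-norm at most $2M$. Comparing the objective of the estimation step at $\hat y_t$ and at $\mathbf\Phi x$ yields

$$\|v\|_t^2\le2\operatorname{Re}\langle e+\xi_t,A_t^{-1}v\rangle+1\le2\|e\|_t\|v\|_t+4M\lambda+1.$$

Hence $\|v\|_t^2\le4\|e\|_t^2+8M\lambda+2$. Since $y-\hat y_t=e-v$,

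$$\|y-\hat y_t\|_t^2\le E:=10\|e\|^2/\sigma^2+20M\lambda.\tag{9}$$

This also holds for $t=0$, because $\|y\|_0\le(S+\|e\|)/K\le1+\|e\|/\sigma$.

*The total weight is small.* Let $r=y-\hat y_{t-1}$. On $\mathcal G$, every hit of round $t$ has $|\langle r,\psi_k\rangle|>\lambda\ge1$. By (4), (3) and (9), the weights before the update satisfy

$$\begin{aligned}
\sum_{k\text{ hit}}w_k&\le\sum_k\gamma_ks_k|\langle r,\psi_k\rangle|^2\\
&=r^\star A_t^{-1}\Big(\sum_k\gamma_k\varphi_k\varphi_k^\star\Big)A_t^{-1}r\le\|r\|_t^2\le L^2E.
\end{aligned}$$

This inequality takes the place of incoherence: there may be many hits, but their total weight is bounded. The final weights therefore add up to at most $W:=1+TBL^2E$.

*The effective dimension is small.* Rescaling changes neither $\gamma_k/\sigma_t^2$ nor $\det(A/\sigma_t^2)$. The ratio $\gamma_k/\sigma_t^2$ starts at $K^{-2}$ and stays below $2/\sigma^2$. So, in every run, each variance is doubled at most $\log_2(2K^2/\sigma^2)\le3\ell$ times.

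A doubling multiplies the determinant by $1+\gamma_ks_k\le e^{w_k}$, and weights never decrease. Initially $\log\det(I+\mathbf\Phi\mathbf\Phi^\star/K^2)\le1$. Applying $1-1/a\le\log a$ to the eigenvalues of $A_T/\sigma^2$, we obtain for the final values

$$D:=\sum_k\gamma_ks_k=\operatorname{tr}(I-\sigma^2A_T^{-1})\le\log\det(A_T/\sigma^2)\le1+3\ell W.$$

*Selection.* Condition on everything before the last step. We have $\mathbb Ee^{|J|}\le\exp(2\sum_kp_k)\le e^{32\ell D}$. So $|J|\le32\ell D+2\ell$ except with probability $e^{-2\ell}$. This is the first claimed bound.

Next consider

$$X=A_T^{-1/2}\Big(\sigma^2I+\sum_{k\in J}\frac{\gamma_k}{p_k}\varphi_k\varphi_k^\star\Big)A_T^{-1/2},\qquad\mathbb EX=I.$$

The summands with $p_k<1$ have norm at most $1/(16\ell)$. The other summands are deterministic and can be split into pieces of at most this norm. Moreover $X$ is the identity on the orthogonal complement of the atoms, so we may work in dimension at most $K$. By Theorem 4, $X\succeq I/2$ except with probability $Ke^{-2\ell}$.

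In that case $u^\star A_Tu\le2\sigma^2\|u\|^2$ for all $u\perp V$. For $u=Q\varphi_j$, the Cauchy–Schwarz inequality gives

$$\|u\|^2=\langle\varphi_j,u\rangle\le\sqrt{s_{j,T}}\,\sqrt{u^\star A_Tu}\le\sigma\sqrt{2s_{j,T}}\,\|u\|.$$

With (8) we conclude that $\sum_j|x_j|\|Q\varphi_j\|\le\sqrt2\,\sigma M$, which is the second claimed bound.

The total failure probability, including (5), is at most $\delta/2+(K+2)e^{-2\ell}$. This is at most $3\delta/4$, since $e^\ell\ge16K$ and $\delta\ge1/K$.

b) Apply a) with $\sigma=\varepsilon/\sqrt{\bar S}$ and $\ell=\log(16K^2/\varepsilon)$, and write $H=H(\ell)$. We get

$$|J|\le2H\bar S,\qquad\sum_j|x_j|\|Q\varphi_j\|\le a:=H\sqrt{\bar S}\,\varepsilon.$$

Now run OMP on $Qy$ with the atoms $\chi_k=Q\varphi_k/\|Q\varphi_k\|$, omitting those with $Q\varphi_k=0$. What remains is the standard argument of [2].

Let $r_n$ be the residual after $n$ steps. Put $\theta_n=\max_k|\langle r_n,\chi_k\rangle|$ and $\Delta_n=\|r_n\|^2-\varepsilon^2$. Then

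$$\|r_n\|^2=\langle Qy,r_n\rangle\le\varepsilon\|r_n\|+a\theta_n,$$

so $\theta_n\ge\Delta_n/(2a)$. While $\Delta_n>0$, this gives $\Delta_{n+1}\le\Delta_n-\Delta_n^2/(4a^2)$. Hence $\Delta_n\le4a^2/n$, and after at most $\lceil4H^2\bar S/\eta\rceil$ steps we have $\|r_n\|^2\le(1+\eta)\varepsilon^2$. OMP never takes more than $K$ steps.

The vector $\tilde y=y-r_n$ is a superposition of the atoms in $J$ and those chosen by OMP. Enlarging $C$ completes the proof. $\square$

In comparison with Theorem 1, the 2-Babel function and the dynamic range have both disappeared. In exchange we use more than $S$ atoms, and they need not be the original ones. The latter is unavoidable, since a general dictionary may contain the same atom twice. The result is asymptotic, and we make no claim that the parameters above are practical.

Finding $J$ does not rely on knowing $y$ exactly. Perturb $y$ by any vector of norm at most $\delta\sigma/\sqrt T$, even one that depends on $x$. The laws of $(Y_1,\dots,Y_T)$ before and after the perturbation have relative entropy at most $\delta^2/2$. By Pinsker's inequality, the failure probability in a) grows by at most $\delta/2$.

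## III. Applications

### A. Denoising

Under white noise of level $\varsigma$, exhaustive search over supports estimates $\mathbf\Phi x$ with squared error of the order $\varsigma^2S\log K$. For worst case coefficients and under a standard complexity assumption, polynomial time methods that return $S$-sparse estimates can lose a factor governed by the restricted eigenvalue of the dictionary [21]. In our model, and without requiring an $S$-sparse estimate, the loss is at most $H\beta/\delta$ for every dictionary.

**Theorem 5.** *Let $y=\mathbf\Phi x+\varsigma g$, where $x$ follows the signal model, $g$ is an independent standard Gaussian vector, and $0<\varsigma\le1$ is known. In time polynomial in $d$, $K$ and $1/\varsigma$ we can compute $\tilde y$ such that, with probability at least $1-\delta$,*

$$\|\tilde y-\mathbf\Phi x\|^2\le H(\log(16K/\varsigma))\,\varsigma^2\bar S.$$

*Proof:* Take $\ell=\log(16K/\varsigma)$ and $\sigma=\varsigma\sqrt{T+1}$. This is admissible because $\sigma\ge\varsigma$ and

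$$\sigma^2\le\varsigma^2(\ell+2)\le\log(16K)+3\le K^2.$$

Draw independent standard Gaussian vectors $h_0,\dots,h_T$ with average $\bar h$, and put $y^{(t)}=y+\sigma(h_t-\bar h)$. Computing covariances shows that the vectors $(y^{(t)}-\mathbf\Phi x)/\sigma$ are independent and standard Gaussian. In round $t$ use

$$Y_t=y^{(t)}+(A_t-\sigma^2I)^{1/2}g_t.$$

The algorithm then has the same law as on the noiseless input $\mathbf\Phi x$. So Theorem 2a) gives $|J|\le H\bar S$ and

$$Q\mathbf\Phi x\in\mathcal C:=H\bar S\sigma\operatorname{absconv}\{\chi_k\},$$

with $\chi_k$ as above, and $\mathcal C=\{0\}$ if there are no such vectors.

Write $y^{(0)}=\mathbf\Phi x+\sigma g'$, where $g'$ is independent of $x$ and $J$. Except with probability $4Ke^{-\lambda^2/2}\le\delta/4$, the inner products of $g'$ with all $\chi_k$, and with all vectors of an orthonormal basis of $V$, have modulus at most $\lambda$.

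Find $z\in\mathcal C$ minimising $\|Qy^{(0)}-z\|^2$ up to an additive error $\sigma^2$. Comparing with $Q\mathbf\Phi x$ gives

$$\|z-Q\mathbf\Phi x\|^2\le2\sigma\operatorname{Re}\langle g',z-Q\mathbf\Phi x\rangle+\sigma^2\le\sigma^2(4\lambda H\bar S+1).$$

Thus $\tilde y=Py^{(0)}+z$ has squared error at most $\sigma^2(\lambda^2H\bar S+4\lambda H\bar S+1)$. Enlarging $C$ gives the claim. $\square$

### B. Finding the Support

To return from a subspace to the original atoms, we need that no small subspace is close to too many atoms. The 2-Babel function guarantees this. Unlike in Theorem 1, it does not have to be small.

**Theorem 6.** *Assume the signal model with $e=0$ and $|x_j|\ge1/R$ for all $j\in\Lambda$, where $R$ is known. Let $n=\lceil H(\log(16KR))\,\bar S\rceil$ and suppose that $\mu_2(4n)\le1$. In time polynomial in $d$, $K$ and $R$ we can compute a list which, with probability at least $1-\delta$, has fewer than $4n$ indices and contains $\Lambda$.*

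*Proof:* Apply Theorem 2a) with $\ell=C'\log(16KR)$ and $\sigma=16Ke^{-\ell}$. For a sufficiently large absolute constant $C'\ge4$, the factor $H(\ell)$ of that theorem is at most $e^{\ell/2}$, and so $H(\ell)\bar S\sigma\le1/(2R)$. With a suitable constant in the definition of $n$, we obtain $\dim V\le n$ and $\|Q\varphi_j\|\le1/2$ for all $j\in\Lambda$.

Output all $k$ with $\|Q\varphi_k\|\le1/2$. If the list contained a set $\Omega$ of $4n$ indices, then

$$3n\le\operatorname{tr}(P\mathbf\Phi_\Omega\mathbf\Phi_\Omega^\star)\le\|P\|_F\,\|\mathbf\Phi_\Omega^\star\mathbf\Phi_\Omega\|_F\le\sqrt n\,\sqrt{4n\big(1+\mu_2^2(4n)\big)}\le\sqrt8\,n,$$

which is impossible. $\square$

As an example, take the union of the Dirac and Fourier bases, where $K=2d$ and $\mu_2(S)=\sqrt{S/d}$ for $S\le d$. Let the phases form a Steinhaus sequence. Theorem 1 requires $S\lesssim d/(R^2\log d)$ and says nothing once $R\ge\sqrt d$. For any dynamic range polynomial in $d$, Theorem 6 finds with probability $1-o(1)$ a list of $Sd^{o(1)}$ atoms containing the support. This holds for *every* support of size up to $d^{1-o(1)}$.

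If $d$ is prime, any $d$ atoms of this dictionary are linearly independent [16]. Solving the linear system on the list then returns $x$ itself. This last step requires exact arithmetic, since the system may be badly conditioned.

Two questions remain open. We do not know whether $H$ can be replaced by a power of $\ell$. We also do not know whether Theorem 2 holds for signs $\pm1$ with fixed magnitudes, which do not satisfy (2).

## References

[1] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, 22, 2021.

[2] A. Barron, A. Cohen, W. Dahmen, and R. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 36(1):64–94, 2008.

[3] E. Candès and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. *Annals of Statistics*, 37(5A):2145–2177, 2009.

[4] G. Chandrasekaran, R. Meka, and K. Stavropoulos. Sparse linear regression is easy on random supports. *Preprint*, 2025.

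[5] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

[6] M. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *Proc. SODA*, 2017.

[7] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *Proc. NIPS*, 2015.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

[9] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *Proc. COLT*, 2015.

[10] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *Proc. ICML*, 2013.

[11] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. On the power of preconditioning in sparse linear regression. In *Proc. FOCS*, 2021.

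[12] B. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24(2):227–234, 1995.

[13] S. Ruetz and K. Schnass. Submatrices with non-uniformly selected random supports and insights into sparse approximation. *arXiv:2012.02082*, 2020.

[14] K. Schnass. Average performance of Orthogonal Matching Pursuit (OMP) for sparse approximation. *arXiv:1809.06684*, 2018.

[15] K. Schnass and P. Vandergheynst. Average performance analysis for thresholding. *IEEE Signal Processing Letters*, 14(11):828–831, 2007.

[16] T. Tao. An uncertainty principle for cyclic groups of prime order. *Mathematical Research Letters*, 12(1):121–127, 2005.

[17] J. Tropp. On the conditioning of random subdictionaries. *Applied and Computational Harmonic Analysis*, 25(1):1–24, 2008.

[18] J. Tropp. The sparsity gap: Uncertainty principles proportional to dimension. In *Proc. CISS*, 2010.

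[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

[20] D. Wipf and B. Rao. Sparse Bayesian learning for basis selection. *IEEE Transactions on Signal Processing*, 52(8):2153–2164, 2004.

[21] Y. Zhang, M. Wainwright, and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proc. COLT*, 2014.
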